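# Tight Function Query Lower Bounds for Zeroth-order Convex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ARCS algorithm of Wei, Gu and Huang minimizes an average of $n$ smooth convex functions on $\mathbb R^d$ with $\tilde O(nd+d\sqrt{n/\epsilon})$ component values. With condition number $\kappa\ge n$, it uses $\tilde O(d\sqrt{n\kappa}\log(1/\epsilon))$ values. Known lower bounds miss either the factor $d$ or the factor $\sqrt n$. We prove that both rates are necessary, with no logarithmic loss, when the dimension is at least a polynomial in $1/\epsilon$. The bounds hold for all randomized algorithms, exact real answers and unrestricted query points, even if every component is a convex quadratic. The proof shows that a successful algorithm must expose many directions in the row spaces of random low-rank matrices, and that each direction costs $\Omega(d)$ exact values.

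## 1 Introduction

We study how many function values are needed to solve

$$\min_{x\in\mathcal C}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\}.\tag{1}$$

The components $f_i:\mathbb R^d\to\mathbb R$ are convex and $L$-smooth, and the convex set $\mathcal C$ has diameter $D$. If $f$ is $\tau$-strongly convex, we write $\kappa=L/\tau$.

Wei, Gu and Huang (2021) solve (1) with ARCS, which combines conditional gradient sliding with accelerated variance reduction. Its zeroth-order version replaces each component gradient by $2d$ values, so it pays $d$ times the first-order complexity. They interpret their experiments as evidence that this is optimal, but prove no lower bound.

The available lower bounds do not settle the question. Woodworth and Srebro (2016) show that $\Omega(n+\sqrt{nLD^2/\epsilon})$ component gradients are necessary. Dorn et al. (2026) show that a single function requires $\Omega(d\sqrt{LD^2/\epsilon})$ values in high dimension. These bounds cannot simply be multiplied. An algorithm could sample components and directions together, or use a few values to decide which gradients are worth estimating. We prove that, in high dimension, such strategies cannot improve the worst-case rate. Tables 1 and 2 give the comparison.

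**Table 1.** Function queries for *convex* problems in high dimension. **U** marks an upper bound and **L** a lower bound. The initial gap is taken to be $O(LD^2)$.

| | Source | Function queries |
|---|---|---|
| U | ARCS (Wei et al., 2021) | $\tilde O(nd+d\sqrt{nLD^2/\epsilon})$ |
| L | Woodworth and Srebro (2016) | $\Omega(n+\sqrt{nLD^2/\epsilon})$ |
| L | Dorn et al. (2026) | $\Omega(d\sqrt{LD^2/\epsilon})$ |
| L | **Theorem 2** | $\Omega(nd+d\sqrt{nLD^2/\epsilon})$ |

**Table 2.** The same comparison for *strongly convex* problems with $\kappa\ge n$. Scale factors inside logarithms are omitted.

| | Source | Function queries |
|---|---|---|
| U | ARCS (Wei et al., 2021) | $\tilde O(d\sqrt{n\kappa}\log(1/\epsilon))$ |
| L | Woodworth and Srebro (2016) | $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ |
| L | Dorn et al. (2026) | $\Omega(d\sqrt\kappa+d\log(1/\epsilon))$ |
| L | **Theorem 4** | $\Omega(d\sqrt{n\kappa}\log(1/\epsilon))$ |

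**Contributions.**

- We show that, in the regimes of Tables 1 and 2, only logarithmic factors can be removed from the function query complexity of ARCS. For quadratic components we determine the complexity up to a constant when $\epsilon$ is small or $\kappa$ is large relative to $n$.
- We prove a lower bound for exact linear measurements of a singular Wishart matrix (Lemma 11). A direct information bound would lose a factor $\log d$. We recover this factor by splitting the matrix at $\Theta(\log d)$ scales and showing that the answers must be informative at every scale.

## 2 Related Works

**Finite-Sum Optimization.** Lan et al. (2019) proposed the accelerated variance-reduced method Varag, and Chen et al. (2020) studied a zeroth-order version. ARCS joins Varag to the sliding scheme of Lan and Zhou (2016). Woodworth and Srebro (2016) proved randomized first-order lower bounds in high dimension. Hannah et al. (2018) showed that the usual $n\log(1/\epsilon)$ rate can be improved when $n\gg\kappa$.

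**Zeroth-Order Lower Bounds.** Kerger (2026) and Zhang et al. (2026) treated exact values of one Lipschitz convex function. Wu et al. (2026) and Dorn et al. (2026) treated one smooth function. The last work is the closest to ours. It views a value as a linear measurement of a Wishart matrix and analyzes the Wishart density on affine slices. Our components are built from matrices of rank $O(d/n)$, which have no such density.

**Techniques.** Simchowitz et al. (2018) used planted random quadratics for gradient lower bounds. Barnes et al. (2020) used Fisher information to study interactive estimation. Our control of posterior Hessians uses the Föllmer drift (Lehec, 2013), in the manner of stochastic localization (Eldan, 2020). Lemma 9 was suggested by state evolution for message passing (Donoho et al., 2009). A random polynomial perturbation is also used to limit the information in exact answers in arXiv:2612.25554. Our restart procedure adapts the backtracking search of Feige et al. (1994).

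## 3 Preliminaries

We use $\|\cdot\|$ for the Euclidean and operator norms, and give matrices the Frobenius inner product. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1.** For $0\le\tau\le L$, the class $\mathcal Q(L,\tau)$ consists of all tuples $(f_1,\dots,f_n)$ of quadratics with $0\preceq\nabla^2f_i\preceq LI$ and $\nabla^2f\succeq\tau I$.

### 3.1 Assumptions

The set $\mathcal C$ is a known Euclidean ball of diameter $D$. An algorithm is only required to work on $\mathcal Q(L,\tau)$. These instances satisfy the assumptions of Wei et al. (2021), so our lower bounds apply to their problem class.

### 3.2 Oracles

- The Function Query Oracle (FQO) returns the exact number $f_i(x)$ for any $i$ and any $x\in\mathbb R^d$.
- The Gradient Query Oracle (GQO) returns $\nabla f_i(x)$. It is unavailable unless stated otherwise.
- Linear optimization over $\mathcal C$, projection and all other computation are free.

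An algorithm makes at most $N_{FQO}$ queries and outputs $\hat x\in\mathcal C$. Its choices are Borel functions of a random seed and the earlier answers. It is *$\epsilon$-accurate* on a class if $\mathbb Ef(\hat x)-\min_{\mathcal C}f\le\epsilon$ on every member.

### 3.3 Values as Linear Measurements

Let $\mathbb S^{d+1}$ be the space of symmetric matrices of order $d+1$, and put $\bar x=(x,1)$. Every quadratic has the form $\langle B,\bar x\bar x^\top\rangle$, so one value is one linear measurement of $B$. Central differences recover the gradient of a quadratic exactly from $2d$ values.

## 4 Hard Instances and Analyses

The hard instance is a slightly overdetermined least-squares problem divided into $m$ blocks. We will take $m\asymp n$ and $K\asymp\sqrt{\kappa/n}$.

> **Construction 1.** The inputs are an integer $m\ge10^6$, a real $K\ge3200$ and $0<\rho\le1/(18K)$.
>
> 1. Set $\Lambda=mK/\rho$, $\sigma=\Lambda^{-3}$ and $S=\lfloor\frac12\log_2d\rfloor$.
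> 2. Let $r$ be the least multiple of $2^S$ with $r\ge(1+1/K)d/m$. Set $p=r/d$.
> 3. Draw independently $u,\xi_1,\dots,\xi_m\sim N(0,I_d)$, matrices $G_i\in\mathbb R^{r\times d}$ with independent $N(0,1/d)$ entries, and standard Gaussian elements $N_i$ of $\mathbb S^{d+1}$.
> 4. With $z_i=u+\sigma\xi_i$, define
> $$\phi_i(x)=\frac12\|G_i(x-z_i)\|^2+\frac\sigma2\|x\|^2+\frac1{2d}\bar x^\top N_i\bar x .$$

Here is an outline of the analysis. Minimizing $\sum_i\phi_i$ locates $u$. The posterior score of $u$, meaning the gradient of its log-density, has one summand $h_i$ for each block.Block $i$ is blind to the kernel of $G_i$. We show that it can therefore supply at most about a fraction $p$ of the squared score. Since $mp=1+O(1/K)$, almost every block must stay close to this limit. Each increase of the squared score by a factor $1+C/K$ then exposes a new direction near the row space of at least half the blocks. Relative error $\rho$ requires $\Omega(K\log(1/\rho))$ such stages, and each direction costs $\Omega(d)$ queries.

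We first state the result for *convex* problems. The theorems are proved in the appendix.

**Theorem 2 (Convex).** *There are absolute constants $c,C>0$ such that the following holds. If $0<\epsilon\le cLD^2$ and $d\ge(LD^2/\epsilon)^C$, then every algorithm that is $\epsilon$-accurate on $\mathcal Q(L,0)$ has*

$$N_{FQO}\ge c\Big(nd+d\sqrt{nLD^2/\epsilon}\Big).$$

**Corollary 3.** *If also $\epsilon\le LD^2/(n\log^2(2n))$, the function query complexity of $\mathcal Q(L,0)$ is $\Theta(d\sqrt{nLD^2/\epsilon})$.*

For the upper bound, let $x^*$ solve (1) and put $D_0=f(x^0)-f(x^*)+L\|x^0-x^*\|^2$. Varag reaches expected error $\delta D_0$ with $O(n\log(2n)+\sqrt{n/\delta})$ component gradients (Lan et al., 2019, Theorem 1). One preliminary projected gradient step makes $D_0=O(LD^2)$, and each gradient costs $2d$ values.

We turn to *strongly convex* problems.

**Theorem 4 (Strongly convex).** *There are absolute constants $c,C>0$ such that the following holds. If $\kappa\ge\max\{n,C\}$, $0<\epsilon\le c\tau D^2$ and $d\ge(LD^2/\epsilon)^C$, then every algorithm that is $\epsilon$-accurate on $\mathcal Q(L,\tau)$ has*

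$$N_{FQO}\ge c\,d\sqrt{n\kappa}\,\log\frac{\tau D^2}\epsilon .$$

**Corollary 5.** *If also $\kappa\ge n\log^2(2n)$, the function query complexity of $\mathcal Q(L,\tau)$ is $\Theta(d\sqrt{n\kappa}\log(\tau D^2/\epsilon))$.*

Indeed, a first run of Varag with $\delta=c/\kappa$ reaches error $\tau D^2$. Strong convexity gives $D_0=O(\kappa(f(x^0)-f(x^*)))$, so each further run halves the expected error.

Because the instances are quadratic, both theorems also cover algorithms that mix the two oracles. For them, the stated bounds hold for $N_{FQO}+2dN_{GQO}$.

## 5 Conclusion

In high dimension, the cost of having $n$ convex components and the cost of lacking derivatives multiply. The zeroth-order rates of ARCS are therefore optimal up to its logarithmic factors, for convex problems and for strongly convex problems with $\kappa\ge n$.

Some condition on the dimension is necessary, since $O(nd^2)$ values determine a quadratic instance. Our exponent $C$ is large, and we have not found the sharp threshold. For strongly convex problems with $n\gg\kappa$, Lemma 13 gives $\Omega(nd)$, but we have not determined the dependence on $\epsilon$.

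## Appendix A. Fundamental Lemmas

Throughout this appendix we use Construction 1 with $d\ge\Lambda^{C_0}$. The absolute constant $C_0$ is chosen last, and the constants $c,C$ do not depend on it. In particular,

$$1+1/K\le mp\le1+2/K,\qquad p\le2\cdot10^{-6}.$$

Write $A_i=G_i^\top G_i$. Let $P_i$ be the orthogonal projection onto the row space of $G_i$, and put $Q_i=I-P_i$. Lemma 14(a), with $t=\sqrt r$, gives

$$\Pr\big(\text{the spectrum of }G_iG_i^\top\text{ lies in }[0.99,1.01]\big)\ge1-2e^{-r/2}.\tag{2}$$

**Lemma 6.** *With probability at least $0.99$, the following hold. Each $\phi_i$ is convex and $2$-smooth. The sum $\sum_i\phi_i$ is $1/(9K^2)$-strongly convex. Its minimizer $x^\circ$ satisfies $\|x^\circ-u\|\le\rho\sqrt d/2$ and $\|x^\circ\|\le3\sqrt d$.*

**Proof.** Apply Lemma 14(a) to the Gaussian vectors, to each $G_i$, and to the $mr\times d$ matrix obtained by stacking the $G_i$. Apply it also to $Z_i$ in the representation $N_i=(Z_i+Z_i^\top)/2$, where $Z_i$ has independent standard Gaussian entries. With probability at least $0.99$, for all $i$,

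$$\|u\|,\|\xi_i\|\le2\sqrt d,\qquad\|A_i\|\le1.01,\qquad\frac{\|N_i\|}d\le\sigma,\qquad\sum_iA_i\succeq\frac I{9K^2}.$$

Then $A_i\preceq\nabla^2\phi_i\preceq A_i+2\sigma I$ and $\|\nabla\phi_i(u)\|\le8\sigma\sqrt d$. Hence $\|x^\circ-u\|\le72mK^2\sigma\sqrt d\le\rho\sqrt d/2$. ∎

Fix a deterministic algorithm that makes $T\le\Lambda d$ queries to the $\phi_i$. Write $\|G_i(x-z_i)\|^2=\bar x^\top B_i\bar x$, where $B_i=B(G_i,z_i)\in\mathbb S^{d+1}$. This matrix depends on $z_i$ only through $P_iz_i$.

By Gram–Schmidt, we may assume that query $t$ selects a block $i_t$ and a unit matrix $V_t\in\mathbb S^{d+1}$ orthogonal to all earlier queries to that block. It receives

$$y_t=\langle V_t,\,B_{i_t}+N_{i_t}/d\rangle .$$

A redundant query is replaced by any new orthogonal direction. These answers determine the original ones. Put $\Pi_t=(y_1,\dots,y_t)$. By orthogonality, given all the $B_i$ and $\Pi_{t-1}$, the answer $y_t$ is Gaussian with mean $\langle V_t,B_{i_t}\rangle$ and variance $d^{-2}$.

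For the analysis, realize $\xi_i=W_i(1)$ with independent standard Brownian motions $W_i$. Draw independent $\lambda_i$ uniformly from $[0,1/2]$. The collection $\mathcal Z=(u,(W_i)_i,(\lambda_i)_i)$ is independent of all $G_i$ and $N_i$.

**Lemma 7.**

*(a) Suppose that, given a random element $U$ and $\Pi_{t-1}$, each $y_t$ is Gaussian with variance at least $d^{-3}$. Then the mutual information satisfies $\mathrm I(U;\Pi_T)\le CT\log d$.*

*(b) For $s<t$, let $q$ be the conditional density of $(y_{s+1},\dots,y_t)$ given $(\Pi_s,u)$, evaluated at the observed answers. Put $\iota=\log\big((d/\sqrt{2\pi})^{t-s}/q\big)$. Then $\mathbb E\iota^2\le C(t-s)^2\log^2d$.*

**Proof.** Every $|y_t|$ is at most $\sum_i\|B_i+N_i/d\|_F$, whose second moment is at most $d^C$. Thus $\mathbb E\log^2(1+y_t^2)\le C\log^2d$. Let $\gamma$ be the product of standard Cauchy densities evaluated at the answers under consideration.

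For (a), the information is at most the expected relative entropy of the conditional law from the Cauchy product law. This is at most $\frac32T\log d+\mathbb E\log(1/\gamma)$.

For (b), we have $0\le\iota\le(t-s)\log d+\log(1/\gamma)+\log_+(\gamma/q)$. Since $\mathbb E(\gamma/q)\le1$, the last term has second moment at most $2$. ∎

We now define the scores. Holding the transcript fixed and averaging over a fresh copy $G$ of $G_i$, set

$$F_{i,t}(z)=\mathbb E_G\exp\Big(-\frac{d^2}2\sum_{s\le t:\ i_s=i}\big(y_s-\langle V_s,B(G,z)\rangle\big)^2\Big).$$

This function takes values in $(0,1]$ and is nonincreasing in $t$. The density of $\Pi_t$ given $\mathcal Z$ is

$$(d/\sqrt{2\pi})^t\prod_iF_{i,t}(z_i).\tag{3}$$

Put

$$\psi_{i,t}(\lambda,x)=\log\mathbb E_{Z\sim N(0,I)}F_{i,t}(x+\sigma\sqrt{1-\lambda}\,Z),\qquad x_i=u+\sigma W_i(\lambda_i),$$

$$h_i(t)=\nabla\psi_{i,t}(\lambda_i,x_i),\qquad H_i(t)=-\nabla^2\psi_{i,t}(\lambda_i,x_i).$$

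For a fixed transcript and $\lambda\le1/2$, $e^\psi$ is bounded below by a Gaussian function of $x$. Since $F\le1$, its derivatives of order $k$, divided by $e^\psi$, are $O((1+|\psi|)^{k/2})$. So $\psi$ and its derivatives grow at most polynomially. This justifies the martingale identities and integrations by parts below.

Let $\mathcal G_t$ be generated by $\Pi_t$ and all pairs $(\lambda_i,W_i(\lambda_i))$. Let $\mathcal F_t$ be generated by $\mathcal G_t$ and $u$. Put

$$\beta_i=\frac1{\sigma^2(1-\lambda_i)}\le\frac2{\sigma^2},\qquad v_i=\beta_i(z_i-x_i).$$

Given $\lambda_i$, we have $v_i\sim N(0,\beta_iI)$. By (3), the density of $z_i$ given $\mathcal F_t$ is proportional to $F_{i,t}(z)e^{-\beta_i\|z-x_i\|^2/2}$. Differentiating under the integral gives

$$h_i(t)=\mathbb E[v_i\mid\mathcal F_t],\qquad H_i(t)=\beta_iI-\operatorname{Cov}(v_i\mid\mathcal F_t).\tag{4}$$

In particular, $\mathbb E\|h_i(t)\|^2\le2d/\sigma^2$ and $H_i(t)\preceq2\sigma^{-2}I$.

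**Lemma 8.** *We have $\mathbb E\|H_i(t)\|_F^2\le4d/\sigma^4$. For $s<t$,*

$$\mathbb E\sum_{i\ne j}\|h_i(t)-h_i(s)\|^2\,\|h_j(t)-h_j(s)\|^2\le C\sigma^{-4}(t-s)^2\log^2d .$$

**Proof.** Condition on $(\Pi_t,u)$. By (3), the paths $W_i$ remain independent, and each has its Wiener law tilted by $F_{i,t}(u+\sigma W_i(1))$. The $\lambda_i$ remain independent and uniform.

Write $\psi=\psi_{i,t}$. It satisfies $\partial_\lambda\psi+\frac{\sigma^2}2(\Delta\psi+\|\nabla\psi\|^2)=0$. By Girsanov's theorem, $x(\lambda)=u+\sigma W_i(\lambda)$ satisfies

$$\mathrm dx=\sigma^2\nabla\psi\,\mathrm d\lambda+\sigma\,\mathrm d\tilde W$$

for a Brownian motion $\tilde W$. Itô's formula gives $\mathrm d(\nabla\psi)=\sigma\nabla^2\psi\,\mathrm d\tilde W$. After removing the conditioning,

$$\sigma^2\,\mathbb E\int_0^{1/2}\|\nabla^2\psi\|_F^2\,\mathrm d\lambda\le\mathbb E\|\nabla\psi(\tfrac12,x(\tfrac12))\|^2\le2d/\sigma^2 .$$

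Since $\lambda_i$ has density $2$, the first claim follows.

Under the same conditioning, $\chi=\psi_{i,t}-\psi_{i,s}\le0$ has drift $\frac{\sigma^2}2\|\nabla\chi\|^2$ along $x(\lambda)$. With $\iota_i=-\chi(0,u)\ge0$, we obtain

$$\mathbb E\big[\|h_i(t)-h_i(s)\|^2\mid\Pi_t,u\big]\le4\iota_i/\sigma^2 .$$

These increments are conditionally independent across blocks, and $\sum_i\iota_i=\iota$ by (3). The second claim follows from Lemma 7(b). ∎

Set $h_0=-u$, $H_0=I$ and $a_0=d$, and let $a_i=\|h_i\|^2$ for $i\ge1$. At each time, define

$$h=\sum_{j=0}^mh_j,\qquad a=\sum_{j=0}^ma_j,\qquad b_i=pa-a_i+\eta,\qquad\text{where }\eta=d/\Lambda^3 .$$

The *grid* consists of $T$ and the multiples of $\lceil d^{15/16}\rceil$ in $[0,T]$.

**Lemma 9.** *Let $\hat x$ be a function of $\Pi_T$ with $\|\hat x\|\le2\sqrt d$. With probability at least $0.99$, the following hold for all grid times $s\le t$ and all $1\le i\le m$.*

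- *(E1)* $\|Q_i(h_i(t)-ph(t))\|^2\le b_i(t)$.
- *(E2)* $|\langle h_i(s),h_i(t)\rangle-a_i(s)|\le\eta$ *and* $|\langle h(s),h(t)\rangle-a(s)|\le\eta$.
- *(E3) If $s,t$ are consecutive, at most one block has* $\|h_i(t)-h_i(s)\|^2>\eta$.
- *(E4)* $\langle\hat x-u,h(T)\rangle\ge d-\eta$.

**Proof.** Write $Y\simeq Y'$ if $\mathbb E|Y-Y'|\le\Lambda^Cd^{3/4}$. We may add $O(m^2)$ such relations. Fix a time $t$ and $0\le j\le m$.

For $j\ge1$, (4) gives $\operatorname{tr}H_j-a_j=\mathbb E[\beta_jd-\|v_j\|^2\mid\mathcal F_t]$. This has $L^2$ norm at most $2\sqrt{2d}/\sigma^2$. For $j=0$ the difference is zero. Hence $\operatorname{tr}H_j\simeq a_j$.

Apply Lemma 14(b,c) to the law of $G_i$ given $(\Pi_T,\mathcal Z)$, with $V=H_j/\|H_j\|_F$ (or $V=0$ if $H_j=0$). By Lemma 7(a),

$$cd\,\mathbb E\langle P_i-pI,V\rangle^2\le\mathrm I(G_i;\Pi_T\mid\mathcal Z)+\log2\le C\Lambda d\log d .$$

Cauchy–Schwarz and Lemma 8 now give $\operatorname{tr}(Q_iH_j)\simeq(1-p)a_j$.

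The density of $u$ given $\mathcal G_t$ is proportional to

$$\exp\Big(-\tfrac12\|u\|^2+\sum_{l=1}^m\psi_{l,t}\big(\lambda_l,u+\sigma W_l(\lambda_l)\big)\Big).\tag{5}$$

Its score is $h$, and its negative log-Hessian is at most $(1+2m/\sigma^2)I$. Apply Lemma 15 with $w=h_j$, viewed as a function of $u$, and use Lemma 8. This gives

$$\langle h_j,h\rangle\simeq\operatorname{tr}H_j\simeq a_j.\tag{6}$$

At time $T$, the choice $w=u-\hat x$ gives $\langle\hat x-u,h(T)\rangle\simeq d$.

Now condition also on $(G_i,P_iz_i)$. This fixes $B_i$. In (5), the $i$th summand is therefore replaced by $-\frac{\beta_i}2\|P_i(z_i-u-\sigma W_i(\lambda_i))\|^2$. The Hessian bound is unchanged, and the gradient of the new summand lies in the range of $P_i$. Lemma 15 with $w=Q_ih_j$ gives

$$\langle h_j,Q_i(h-h_i)\rangle\simeq\operatorname{tr}(Q_iH_j)\simeq(1-p)a_j.\tag{7}$$

Put $\zeta_i=(1-p)h-Q_i(h-h_i)$. Expand its square and sum (6) and (7) over the appropriate indices:

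$$\|\zeta_i\|^2\simeq(1-p)^2a-2(1-p)^2a+(1-p)(a-a_i)=(1-p)(pa-a_i).$$

Since $Q_i\zeta_i=Q_i(h_i-ph)$, this is the estimate needed for (E1).

For $s\le t$ and $l\ge1$, the martingale representation (4) gives

$$\mathbb E\big[\langle h_j(s),h_l(t)-h_l(s)\rangle^2\mid\mathcal F_s\big]\le\|h_j(s)\|^2\big(\beta_l+\|H_l(s)\|_F\big).$$

Take square roots and apply Cauchy–Schwarz and Lemma 8. We get $\langle h_j(s),h_l(t)-h_l(s)\rangle\simeq0$. Together with (6), this gives the estimates needed for (E2).

There are at most $2\Lambda d^{1/16}$ grid times. By Markov's inequality and a union bound, (E1), (E2) or (E4) fails with probability at most $\Lambda^Cd^{1/8}d^{3/4}/\eta$. By Lemma 8, (E3) fails with probability at most $\Lambda^Cd^{1/16}d^{15/8}\log^2d/\eta^2$. The sum is below $0.01$ when $C_0$ is large. ∎

Call $(X_i)_{i\le m}$ a *frame family* if each $X_i$ is a function of $(\Pi_T,\mathcal Z)$ and has $k_i\le\Lambda$ orthonormal columns in $\mathbb R^d$. The number $k_i$ may be random or zero. The *value* of the family is

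$$\mathbb E\sum_{i=1}^m\big(k_i-3\|Q_iX_i\|_F^2\big).$$

**Lemma 10.** *If the output satisfies $\Pr(\|\hat x-u\|\le\rho\sqrt d)\ge1/2$, then some frame family has value at least $m\nu/10$, where $\nu=\lfloor K\log(1/\rho)/4000\rfloor$.*

**Proof.** Project $\hat x$ onto the centered ball of radius $2\sqrt d$. The success probability remains at least $0.49$.

Let $t_0$ be the first grid time with $a\ge Kd$. Let $t_k$ be the first grid time after $t_{k-1}$ with $a(t_k)\ge(1+3200/K)a(t_{k-1})$, whenever it exists. Put

$$\Delta_k=a(t_k)-a(t_{k-1}),\qquad w_{ik}=h_i(t_k)-h_i(t_{k-1}).$$

Call $(i,k)$ *regular* if $1\le k\le\nu$, the time $t_k$ exists, and $b_i(t_{k-1})+b_i(t_k)\le p\Delta_k/100$. Let $X_i$ be an orthonormal basis of the span of the regular $w_{ik}$. This defines a frame family. Until the last step, we work on the event of Lemma 9.

**Number of stages.** By (E1), every $b_i$ is nonnegative. Also,

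$$\sum_{i=1}^mb_i=d+(mp-1)a+m\eta\le d+2a/K+m\eta.\tag{8}$$

Consider consecutive grid times $s<t$. By (E2) and (E3), all blocks except possibly one, say $i$, increase their $a_j$ by at most $3\eta$. Therefore

$$a(t)-a(s)\le p\big(a(t)-a(s)\big)+b_i(s)+3m\eta .$$

By (8), this implies $a(t)-a(s)\le4d+4a(s)/K$. Since $a(0)=d$, we obtain

$$a(t_0)\le9Kd,\qquad a(t_k)\le e^{3208/K}a(t_{k-1}).$$

On success, (E2) and (E4) give $a(T)\ge d/(2\rho^2)$, so $t_0$ exists. If $t_k$ is the last time that exists, then

$$k+1\ge\frac K{3208}\log\frac1{18K\rho^2}\ge\frac K{3208}\log\frac1\rho\ge\nu+1 .$$

The last inequality uses $K\ge3200$ and $\rho\le1/(18K)$.

**Directions exposed in one stage.** We have $\Delta_k\ge1600a(t_k)/K$. By (8),

$$\sum_i\big(b_i(t_{k-1})+b_i(t_k)\big)\le8a(t_k)/K\le\Delta_k/200 .$$

Since $p\ge1/m$, at least $m/2$ blocks are regular in each existing stage $k\le\nu$. For a regular pair,

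$$\|w_{ik}\|^2\overset{①}{\ge}p\Delta_k-b_i(t_k)-2\eta\ge0.9\,p\Delta_k\ge d/m,$$

$$\|Q_iw_{ik}\|^2\overset{②}{\le}3\big(b_i(t_k)+b_i(t_{k-1})+p^2(\Delta_k+4\eta)\big)\le0.045\,p\Delta_k,$$

where ① uses (E2), and ② uses (E1) and (E2). Hence $\|Q_iw_{ik}\|^2\le\|w_{ik}\|^2/20$.

**Different stages.** By (E2), $|\langle w_{ik},w_{ik'}\rangle|\le4\eta$ for $k\ne k'$. The Gram matrix of the normalized regular vectors of block $i$ therefore has off-diagonal row sums at most $4\eta m\nu/d\le1/2$. Its smallest eigenvalue is at least $1/2$. These vectors are thus independent, and $\|Q_iX_i\|_F^2\le k_i/10$.

Consequently, $\sum_i(k_i-3\|Q_iX_i\|_F^2)$ is nonnegative on the event of Lemma 9. It is at least $0.35m\nu$ if the algorithm also succeeds, and it is always at least $-2m\nu$. The value is therefore at least $(0.48\cdot0.35-0.02)m\nu\ge m\nu/10$. ∎

The next lemma uses the fact that each answer is a sum over the rows of $G_i$. It converts the information bound $O(T\log d)$ into a bound with no logarithm.

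**Lemma 11.** *Every frame family has value at most $CT/d+1$.*

**Proof.** Let $g_{il}$ be the rows of $G_i$. Realize $N_i=r^{-1/2}\sum_{l\le r}N_{il}$ with independent standard Gaussian $N_{il}$. Each answer is now a sum of contributions from the independent, identically distributed pairs $(g_{il},N_{il})$.

For $0\le j\le S$, put $r_j=r2^{-j}$. For $j<S$, let $\Omega_j$ collect the pairs with $r_{j+1}<l\le r_j$ from all blocks. Let $\mathcal K_j$ be generated by $\mathcal Z,\Pi_T,\Omega_0,\dots,\Omega_{j-1}$. Define

$$A_i^j=\sum_{l\le r_j}g_{il}g_{il}^\top,\qquad\bar A_i^j=\mathbb E[A_i^j\mid\mathcal K_j],\qquad\mathcal I_j=\mathrm I(\Omega_j;\Pi_T\mid\mathcal Z,\Omega_0,\dots,\Omega_{j-1}).$$

After revealing $\mathcal Z$, all $G_i$ and all $\Omega_j$, each answer still has conditional variance $2^{-S}d^{-2}\ge d^{-3}$. The chain rule and Lemma 7(a) give

$$\sum_{j<S}\mathcal I_j\le CT\log d.\tag{9}$$

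**Large eigenvalues require information.** Fix $j<S$. Given $\mathcal K_j$, the first $r_j$ rows of each block are exchangeable. Thus $\mathbb E[A_i^j-A_i^{j+1}\mid\mathcal K_j]=\bar A_i^j/2$.

For fixed orthogonal projections $E_i$, the variable $Y=d\sum_i\operatorname{tr}E_i(A_i^j-A_i^{j+1})$ is chi-squared under the prior of $\Omega_j$. It has $r_{j+1}\sum_i\operatorname{tr}E_i$ degrees of freedom, so

$$\log\mathbb Ee^{Y/4}\le\frac{pd}4\sum_i\operatorname{tr}E_i .$$

Let $E_i$ project onto the eigenvalues of $\bar A_i^j$ above $1/4$. Apply Lemma 14(c) to the law of $\Omega_j$ given $\mathcal K_j$. Its expected relative entropy from the prior is $\mathcal I_j$. Since $2p\le1/4$,

$$\mathbb E\sum_i\operatorname{tr}\big(\bar A_i^j-\tfrac14I\big)_+\le8\mathcal I_j/d.\tag{10}$$

**Large eigenvalues occur at every scale.** Fix a block and drop its index. Put $J=2^j$, $A'=A^j$ and $\bar A=\bar A^j$.

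Divide the rows into $J$ consecutive groups of equal size. Let $\mathcal H$ be generated by $\mathcal Z$, $\Pi_T$ and the contribution of each group to each answer from this block. The likelihood of these contributions is a product over groups. The rows in different groups are therefore independent given $\mathcal H$. The frame $X$ is $\mathcal H$-measurable. Also $\mathcal H\subseteq\mathcal K_j$, because the first group's contributions can be found by subtraction. Hence

$$\begin{aligned}
\mathbb E\|(A'-\bar A)X\|_F^2&\le\mathbb E\|(A'-\mathbb E[A'\mid\mathcal H])X\|_F^2\\
&\overset{①}{=}\frac1J\mathbb E\|(A-\mathbb E[A\mid\mathcal H])X\|_F^2\overset{②}{\le}\frac1J\mathbb E\|AX-X\|_F^2.
\end{aligned}\tag{11}$$

Here ① uses conditional independence and symmetry among the groups, and ② uses the measurability of $X$. Symmetry also gives

$$\mathbb E\operatorname{tr}X^\top\bar AX=\mathbb E\operatorname{tr}X^\top A'X=\frac1J\mathbb E\operatorname{tr}X^\top AX.\tag{12}$$

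We claim that, outside an event of probability $Ce^{-cr_j}$,

$$\|A-P\|\le0.01,\qquad(A')^2\succeq0.99A',\qquad\|X^\top A'X\|\le2/J.\tag{13}$$

The first two statements follow from (2) and eigenvalue interlacing.

For the third, replacing $G$ by $OG$ for an orthogonal $O$ changes neither $A$ nor $X$. Given $(A,X)$, the column space of $GX$ is therefore a uniformly random subspace of $\mathbb R^r$, of dimension at most $\Lambda\le r_j/625$. Represent it as the column space of a Gaussian matrix. Apply Lemma 14(a), with $t=0.04\sqrt{r_j}$, to that matrix and to its first $r_j$ rows. On this subspace, projection onto the first $r_j$ coordinates then has norm at most $1.2/\sqrt J$. Since $\|GX\|^2\le1.01$, the claim follows.

We have $r_j\ge\sqrt d/m$, and all the matrix norms involved have fourth moments at most $d^C$. By Hölder's and conditional Jensen's inequalities, the exceptional event contributes at most $d^Ce^{-c\sqrt d/m}$ to each expectation below. This remains true after multiplication by $J$. For large $C_0$ these contributions total at most $1/(2m)$.

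Pair $\bar A\preceq\frac14I+(\bar A-\frac14I)_+$ with the positive semidefinite matrix $\bar A^{1/2}XX^\top\bar A^{1/2}$. This gives

$$\|\bar AX\|_F^2\le\tfrac14\operatorname{tr}X^\top\bar AX+\|X^\top\bar AX\|\operatorname{tr}\big(\bar A-\tfrac14I\big)_+ .$$

Moreover,

$$\|X^\top\bar AX\|\le\mathbb E\big[\|X^\top A'X\|\mid\mathcal K_j\big],\qquad\mathbb E\|\bar AX\|_F^2=\mathbb E\|A'X\|_F^2-\mathbb E\|(A'-\bar A)X\|_F^2 .$$

Combining these relations with (11)–(13), we obtain

$$\begin{aligned}
2\,\mathbb E\operatorname{tr}\big(\bar A-\tfrac14I\big)_+&\ge\mathbb E\big[0.74\operatorname{tr}X^\top AX-\|AX-X\|_F^2\big]-\frac1{4m}\\
&\ge0.7\,\mathbb E\big[k-3\|QX\|_F^2\big]-\frac1{2m}.
\end{aligned}$$

The last step uses two consequences of (2): $\operatorname{tr}X^\top AX\ge0.99(k-\|QX\|_F^2)$ and $\|AX-X\|_F^2\le\|QX\|_F^2+10^{-4}k$.

Sum over blocks and apply (10). For every $j<S$, the value is at most $C\mathcal I_j/d+1$. Average over $j$, and use (9) and $S\ge c\log d$. ∎

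**Lemma 12.** *Let $d\ge\Lambda^{C_0}$. Suppose a randomized algorithm makes $T$ value queries to Construction 1 and satisfies $\Pr(\|\hat x-u\|\le\rho\sqrt d)\ge1/2$. Then*

$$T\ge c\,mdK\log(1/\rho).$$

**Proof.** If $T>\Lambda d$, the claim is immediate. Otherwise, fix a seed with success probability at least $1/2$. Lemmas 10 and 11 give $m\nu/10\le CT/d+1$. Finally, $\nu\ge8$ and $\nu\ge cK\log(1/\rho)$. ∎

## Appendix B. Proof of Theorem 2

The term $nd$ follows from a standard Gaussian argument.

**Lemma 13.** *For every $d$, every $0\le\tau\le L$ and every $\epsilon\le cLD^2$, an algorithm that is $\epsilon$-accurate on $\mathcal Q(L,\tau)$ has $N_{FQO}>nd/2$.*

**Proof.** Center $\mathcal C$ at zero. Take $f_i(x)=\frac L2\|x\|^2-L\langle\theta_i,x\rangle$ with independent $\theta_i\sim N(0,ns^2I)$, where $s^2d=D^2/400$. Their mean $\bar\theta$ lies in $\mathcal C$ with probability at least $0.99$.

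Suppose at most $nd/2$ queries are made. Given the seed and the answers, $\bar\theta$ is Gaussian with covariance $\frac{s^2}n\sum_i(I-E_i)$. Here $E_i$ projects onto the span of the queries to $f_i$. This covariance has trace at least $s^2d/2$.

The squared norm $Y$ of any Gaussian vector satisfies $\mathbb EY^2\le3(\mathbb EY)^2$. By Paley–Zygmund, $\|\hat x-\bar\theta\|^2\ge s^2d/4$ with probability at least $1/12$. The expected error is therefore at least $(\frac1{12}-\frac1{100})LD^2/3200$. ∎

**Proof of Theorem 2.** Let $c_1\le1/e$ and $C_1$ be the constants of Theorem 4, which is proved independently below. Set $\tau=\epsilon/(c_1D^2)$.

If $L/\tau\ge\max\{n,C_1\}$, apply Theorem 4 to $\mathcal Q(L,\tau)\subseteq\mathcal Q(L,0)$. It gives $N_{FQO}\ge cd\sqrt{nLD^2/\epsilon}$, which is at least a constant times $nd$.

Otherwise, $\sqrt{nLD^2/\epsilon}\le Cn$, and Lemma 13 suffices. ∎

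## Appendix C. Proof of Theorem 4

Let $\mathcal A$ be an $\epsilon$-accurate algorithm. We assume $\epsilon\le\tau D^2/3200^2$ and $\kappa\ge\max\{n,\,36\cdot3200^2\cdot10^6\}$.

**Parameters.** Set

$$m=\max\Big\{10^6,\Big\lfloor\frac n{36\cdot3200^2}\Big\rfloor\Big\},\qquad K=\sqrt{\frac\kappa{36m}},\qquad\alpha=\sqrt{\frac{3200\epsilon}{\tau D^2}}\le\frac14 .$$

Then $K\ge3200$ and $mK\ge c\sqrt{n\kappa}$. Let $M$ be the least integer such that $\rho:=18\alpha^{M/2}\le1/(18K)$. Since $\alpha^{M/2}\le1/324$,

$$\log\frac1\rho\ge\frac M4\log\frac1\alpha\ge\frac M{16}\log\frac{\tau D^2}\epsilon.\tag{14}$$

Minimality gives $\rho>\sqrt\alpha/(18K)$. Thus $\Lambda\le\kappa/(2\sqrt\alpha)\le LD^2/\epsilon$, and the dimension hypothesis implies $d\ge\Lambda^{C_0}$.

**Embedding.** Draw Construction 1.

- If $n\ge m$, use $\lfloor n/m\rfloor$ copies of each $L\phi_i/2$ as components, and set the remaining components to zero.
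- If $n<m$, then $m=10^6$. Let every component equal $\frac L{2m}\sum_i\phi_i$.

In both cases, one FQO call costs at most $10^6$ block queries. On the event of Lemma 6, the components are convex and $L$-smooth. Their average has strong convexity at least $L/(36mK^2)=\tau$ and unconstrained minimizer $x^\circ$. We condition on such an instance.

**Restarts.** Strong convexity gives $\mathbb E\|\hat x-x^*\|^2\le2\epsilon/\tau$. By Markov's inequality, $\mathcal A$ returns a point within $\alpha D/4$ of the constrained minimizer with probability at least $0.99$.

The class is invariant under $f_i(x)\mapsto s^{-2}f_i(w+sx)$. We may therefore run $\mathcal A$ on any ball of radius $2R$. With probability at least $0.99$, its output is within $\alpha R$ of the minimizer on that ball. Call such a run *accurate*.

Put $R_j=3\sqrt d\,\alpha^j$. Maintain a stack of centers, beginning with $c_0=0$. Repeat the following $M$ times with fresh randomness.

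1. If $c_j$ is on top, run $\mathcal A$ on the ball with center $c_j$ and radius $2R_j$.
2. If the output is within $\frac32R_j$ of $c_j$, push it as $c_{j+1}$. Otherwise remove $c_j$, unless $j=0$.

Call $c_j$ *valid* if $\|c_j-x^\circ\|\le R_j$. The center $c_0$ is valid. An accurate run at a valid center always pushes. An accurate run that pushes creates a valid center, because the constrained minimizer is then interior and equals $x^\circ$.

Suppose $M'$ runs are inaccurate. Every invalid center is created by an inaccurate run. Every accurate run that does not push removes an invalid center. Hence at most $M'$ runs do not push, and the final top index is at least $M-2M'$. At most $M'$ centers are invalid, so the stack contains a valid $c_j$ with $j\ge M-3M'$. Therefore

$$\|c_{\rm top}-x^\circ\|\le R_j+\tfrac32\sum_{l\ge j}R_l\le9\sqrt d\,\alpha^{M-3M'}.$$

Since $\mathbb EM'\le M/100$, we have $M'\le M/6$ with probability at least $0.94$. In that case $\|c_{\rm top}-x^\circ\|\le\rho\sqrt d/2$, and so $\|c_{\rm top}-u\|\le\rho\sqrt d$.

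**The bound.** The whole procedure succeeds with probability at least $0.99\cdot0.94>1/2$. Lemma 12 and (14) give

$$10^6M\,N_{FQO}\ge c\,mdK\log\frac1\rho\ge c'Md\sqrt{n\kappa}\,\log\frac{\tau D^2}\epsilon .$$

Dividing by $10^6M$ completes the proof. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 14.** *The following standard facts hold.*

*(a) Let $a\ge b$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$.*

*(b) Let $P$ be a uniformly random orthogonal projection of rank $pd$ in $\mathbb R^d$. For fixed $V$ with $\|V\|_F\le1$, we have $\mathbb E\exp(cd\langle P-pI,V\rangle^2)\le2$.*

*(c) For probability measures $\mu,\mu_0$ and a nonnegative measurable $Y$, we have $\mathbb E_\mu Y\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^Y$.*

**Proof.** For (a), see Davidson and Szarek (2001, Theorem II.13). Part (b) is concentration on $SO(d)$ (Meckes, 2019, Chapter 5), applied to the $2$-Lipschitz function $O\mapsto\langle OP_0O^\top,V\rangle$ for a fixed projection $P_0$ of rank $pd$. Part (c) is the Donsker–Varadhan inequality. ∎

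**Lemma 15.** *Let $e^\Psi$ be a smooth probability density on $\mathbb R^d$ with Gaussian tails and $-\nabla^2\Psi\preceq\beta I$. Let $w$ be a smooth vector field. Assume that $\Psi$, $w$ and their derivatives grow at most polynomially. Then*

$$\mathbb E\big(\operatorname{div}w+\langle w,\nabla\Psi\rangle\big)^2\le\beta\,\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_F^2 .$$

**Proof.** This is a form of Bochner's identity. Put $\delta(w)=\operatorname{div}w+\langle w,\nabla\Psi\rangle$. Integration by parts gives $\mathbb E\delta(w)^2=-\mathbb E\langle\nabla\delta(w),w\rangle$. Direct differentiation gives

$$\langle\nabla\delta(w),w\rangle=\delta\big((\nabla w)w\big)-\operatorname{tr}\big((\nabla w)^2\big)+w^\top\nabla^2\Psi\,w .$$

The first term on the right has mean zero, and $\operatorname{tr}((\nabla w)^2)\le\|\nabla w\|_F^2$. ∎
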